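# Selecting Linear Regressors after Smoothing: How Much Data Must the Smoother See?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially linear model, Monte Carlo cross validation can select the linear regressors from the residuals of a smoother fitted to the whole sample, validation points included. We ask whether the smoother may instead be refitted in each split and, more generally, how its sample size $m$ must compare with the size $n_c\le m$ of the least squares sample. We take i.i.d. data, $q$ nonparametric regressors, Hölder smoothness $s$, smoothers with squared error of order $m^{-\kappa}$, and $n_c=m^{\nu+o(1)}$. Under moment and design conditions, the critical exponent is $\nu=4s(1-\kappa)/q$. Below it, piecewise polynomials give consistent selection with any number of splits. Above it, selection fails at some fixed Gaussian model for every choice of learners, linear or not, that are trained separately on the response and on each regressor, using either the whole sample or a separate subsample. The proof adapts an argument from communication complexity. We also find the threshold for the Nadaraya-Watson smoother on a cube, where refitting can already fail for $q=3$.

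KEY WORDS: Monte Carlo CV, partially linear model, data leakage, undersmoothing, strong data processing inequality, consistency.

## 1 Introduction

Consider the partially linear model

$$Y_t=X_t^T\theta+g(Z_t)+\epsilon_t,\qquad X_t=d(Z_t)+u_t,\qquad t=1,\dots,n, \tag{1}$$

with $X_t\in\mathbb R^p$, $Z_t\in[0,1]^q$, $E(\epsilon_t|X_t,Z_t)=0$ and $E(u_t|Z_t)=0$. The dimensions are fixed, and the target is the possibly empty set $M_0=\{j:\theta_j\ne0\}$. For $s>0$, let $C^s$ be the class of functions on $[0,1]^q$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. We assume the following.

**A1** The observations are i.i.d. and $|\theta|<R$ for a known $R$. For every $r$, $E(|u_t|^r+|\epsilon_t|^r|Z_t)$ is bounded. The matrices $\Sigma=E(u_tu_t^T)$ and $\Omega=E(\epsilon_t^2u_tu_t^T)$ are positive definite.

**A2** $Z_t$ has a density $f$ bounded away from zero and infinity on $[0,1]^q$. The function $g$ and the coordinates of $d$ belong to $C^s$.

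Having chosen the nonparametric regressors, Avramidis (2003) removes them from $Y$ and $X$ by kernel smoothing, as in Speckman (1988). He then applies the Monte Carlo cross validation (MCCV) of Shao (1993) to the residuals; see also Gao and Tong (2004). He remarks with surprise that the slow convergence of the smoother leaves no trace in the criterion. His smoother, however, uses all $n$ observations, while $\theta$ is estimated from only $n_c=o(n)$ of them. The usual advice is to repeat every data-dependent step inside each split (Ambroise and McLachlan 2002; Moscovich and Rosset 2022). Does consistency survive this advice? If not, can a better smoother restore it?

An irrelevant regressor that is related to $Z_t$ can repair part of the smoothing error. Its gain in prediction is of order $|c|^2$, where $c$ is the inner product of the errors made in estimating $d$ and $g$. Its cost is of order $1/n_c$. Shao's device of shrinking $n_c$ raises the cost, but under refitting it raises the gain as well.

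Section 2 makes this precise for the Nadaraya-Watson smoother, with $s=2$ and $f$ Lipschitz. For the bandwidth exponents admitted by Avramidis, refitting is consistent when $q\le2$. When $q\ge3$ and a boundary term is nondegenerate, refitting overselects however small $n_c/n$ is. Smoothing once on the whole sample is consistent in every dimension if $n_c$ grows slowly enough.

Section 3 contains the main result, which concerns arbitrary learners. Suppose that $Y$ and each regressor are smoothed separately, on the whole sample or on a subsample reserved for this purpose. Let the learners use $m$ observations, have bounded moments, and attain squared error $O_p(m^{-\kappa})$. If $n_c=m^{\nu+o(1)}\le m$, consistency over A1-A2 is attainable when $\nu<4s(1-\kappa)/q$ and unattainable when $\nu>4s(1-\kappa)/q$. The threshold is the same for both ways of smoothing. So it is the size of the smoother's sample that matters, and access to the validation points does not change the exponent. When $m$ and $n_c$ are comparable, all such learners with the optimal rate fail for $q>2s$, and all consistent ones fail for $q>4s$.

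Yang (2007) gives conditions under which cross validation picks the better of two predictors. Our difficulty is that the better predictor can be the wrong model. The closest results concern estimation. The quantity $c$ is the familiar second order bias of partialling out (Robinson 1988; Chernozhukov et al. 2018). That undersmoothing reduces it is known from Donald and Newey (1994) and Newey and Robins (2018), and our positive result uses their idea. McGrath and Mukherjee (2022) show that undersmoothing can be necessary for wavelet projection estimators. Lemma 3 below proves such a necessity for all separately trained learners, in probability and at a fixed pair of functions.

Existing general lower bounds are of a different kind. Those of Robins et al. (2009) are minimax and do not involve the accuracy of the learners. Those of Balakrishnan, Kennedy and Wasserman (2023) impose no smoothness. Those of Derumigny and Schmidt-Hieber (2023) concern the worst case bias and variance of a single estimator.

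Unlike Avramidis, we treat only independent observations and regard the nonparametric regressors as given.

## 2 Consistency of the selection with local smoothers

A *split* consists of a smoothing set $A$, a construction set $B$ and a validation set $V$. These are subsets of $\{1,\dots,n\}$ of sizes $m$, $n_c$ and $n_v$, with $B\cap V=\emptyset$. We consider three schemes:

- *pre-smoothing*, where $A=\{1,\dots,n\}$ and the smoothing is done once;
- *refitting*, where $A=B$;
- *sample splitting*, where $A$ is disjoint from $B\cup V$.

Using the observations in $A$, regress $Y$ and each coordinate of $X$ on $Z$. Call the residuals $\tilde Y_t$ and $\tilde X_t$, $1\le t\le n$, and put $L_I(\beta)=|I|^{-1}\sum_{t\in I}(\tilde Y_t-\tilde X_t^T\beta)^2$. Let $\hat\theta_M$ minimize $L_B$ over the vectors supported on $M$ with $|\beta|\le R$. This bound keeps rare singular splits from dominating an average. Writing "ave" for the average over $b$ splits, define

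$$MCCV(M)=\operatorname{ave}L_V(\hat\theta_M),\qquad \hat M=\arg\min_{M\subseteq\{1,\dots,p\}}MCCV(M).$$

**A3** We have $n_c\to\infty$, $n_c/n_v\to0$ and $m\ge n_c$. The splits are independent of the data, and each is uniformly distributed over the splits of its scheme. Their number $b\ge1$ and their joint law are arbitrary.

The letter $C$ denotes constants, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. We write $U=O_L(a_n)$ if $(E|U|^r)^{1/r}=O(a_n)$ for every $r\geq 1$, and define $o_L$ likewise. These orders multiply, by Hölder's inequality. They are preserved by ave, because all splits have the same law. Also, for a nonnegative variable $U$ attached to each split,

$$P(\operatorname{ave}U\le x)\le2P(U\le2x), \tag{2}$$

since on the left event at least half of the terms are at most $2x$.

For $I=B,V$ put

$$G_I=\frac1{|I|}\sum_{t\in I}\tilde X_t\tilde X_t^T,\qquad T_I=\frac1{|I|}\sum_{t\in I}\tilde X_t(\tilde Y_t-\tilde X_t^T\theta),$$

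so that

$$L_I(\beta)-L_I(\theta)=(\beta-\theta)^TG_I(\beta-\theta)-2(\beta-\theta)^TT_I. \tag{3}$$

Let $h\asymp m^{-\lambda}$ with $0<\lambda<1/q$. Consider a linear smoother whose weights $w_i(z)$, $i\in A$, depend only on the design in $A$ and are bounded by a fixed power of $m$. We call it *local of order $s$* if, outside an event of probability $O(m^{-r})$ for every $r$,

$$|w_i(z)|\le\frac{C}{mh^q}1\{|z-Z_i|_\infty\le h\},\qquad\sum_i|w_i(z)|\le C,\qquad\sum_iw_i(z)\psi(Z_i)=\psi(z) \tag{4}$$

for all $z$ and all polynomials $\psi$ of degree less than $s$. The exceptional event is negligible in all the moment bounds below. For $\mu\in C^s$, Taylor's formula and (4) give

$$\sup_z\Big|\mu(z)-\sum_iw_i(z)\mu(Z_i)\Big|=O_L(h^s),\qquad\sup_z\sum_iw_i(z)^2=O_L\Big(\frac1{mh^q}\Big). \tag{5}$$

We need two examples. The *Nadaraya-Watson smoother* has weights proportional to $K((Z_i-z)/h)$, with $0/0=0$. Here $K$ is the $q$-fold product of a bounded symmetric density $K_0$ on $[-1,1]$ that is bounded below near zero. By Bernstein's inequality, all cells of a regular grid with mesh proportional to $h$ hold of order $mh^q$ points, outside an event of probability at most $Cm\exp(-mh^q/C)$. Hence this smoother is local of order 1.

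The *piecewise polynomial smoother* divides $[0,1]^q$ into cubes of side $h=1/\lceil m^\lambda\rceil$. On a cube with corner $z_0$, let $\Psi(z)$ list the monomials of degree less than $s$ in $(z-z_0)/h$. Let $H=(mh^q)^{-1}\sum\Psi(Z_i)\Psi(Z_i)^T$, summed over the points of $A$ in the cube. Put

$$w_i(z)=(mh^q)^{-1}\Psi(z)^TH^{-1}\Psi(Z_i)$$

if $z$ and $Z_i$ lie in the cube and $\lambda_{\min}(H)\ge1/m$, and $w_i(z)=0$ otherwise. By A2, $\lambda_{\min}(EH)$ is bounded below. Bernstein's inequality for the entries of $H$ then shows that this smoother is local of order $s$.

For a local smoother define

$$D_t=d(Z_t)-\sum_iw_i(Z_t)d(Z_i),\qquad e_t=g(Z_t)-\sum_iw_i(Z_t)g(Z_i),$$

$$c_I=\frac1{|I|}\sum_{t\in I}D_te_t,\qquad\xi_I=\frac1{|I|}\sum_{t\in I}u_t\epsilon_t.$$

**Lemma 1** *Assume A1-A3, let the smoother be local of order $s$, and put $\iota=h^s+(mh^q)^{-1/2}$. In each scheme, for $I=B,V$,*

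$$G_I=\Sigma+O_L(\iota+n_c^{-1/2}),\qquad T_I=\xi_I+c_I+O_L(\iota\,n_c^{-1/2}).$$

**Proof of lemma 1** Let $\boldsymbol\epsilon$ be the vector of the $n$ errors, and let $\mathbf u$ collect one fixed coordinate of the $u_t$. Given the design and the split, the pairs $(u_t,\epsilon_t)$ are independent and centred, and the products $u_t\epsilon_t$ are centred. By Burkholder's inequality, the conditional $L^r$ norms of $x^T\boldsymbol\epsilon$ and $x^T\mathbf u$ are at most $C|x|$. That of $\mathbf u^TH\boldsymbol\epsilon$ is at most $C\|H\|_F$ for any matrix $H$: apply the inequality once to the diagonal and twice to each triangular part.

With (5), this gives $\tilde X_t-u_t=O_L(\iota)$ uniformly in $t$, and the claim about $G_I$ follows.

Let $W$ be the $|I|\times n$ matrix with entries $w_i(Z_t)$, $t\in I$, with zero columns for $i\notin A$. By (5),

$$|I|^{-1}\|W\|_F^2=O_L((mh^q)^{-1}).$$

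The largest number of points $Z_t$, $t\in I$, in a cube of side $2h$ is $O_L(|I|h^q+\log m)$, by the exponential moment of a binomial variable and a union bound over a grid. Now $\|W\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. Hence (4) and A3 give

$$|I|^{-1}\|W\|^2=O_L\Big(\frac1m+\frac{\log m}{|I|mh^q}\Big)=O_L(n_c^{-1}).$$

The chosen coordinate of $T_I$ equals

$$|I|^{-1}(\mathbf D+\mathbf u_I-W\mathbf u)^T(\mathbf e+\boldsymbol\epsilon_I-W\boldsymbol\epsilon),$$

where $\mathbf D$ and $\mathbf e$ collect that coordinate of the $D_t$, and the $e_t$, for $t\in I$. Two of the nine products give $c_I$ and $\xi_I$. The four that are linear in the errors are $O_L(h^sn_c^{-1/2})$. The other three are bilinear, and their matrices have Frobenius norm at most $|I|^{-1}(1+\|W\|)\|W\|_F$. They are therefore $O_L((mh^q)^{-1/2}n_c^{-1/2})$. ∎

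Let $\Sigma_M$ be the submatrix of $\Sigma$ indexed by $M$, and put $Q_M(x)=x_M^T\Sigma_M^{-1}x_M$, with $Q_\emptyset=0$. For $M\supseteq M_0$, the form $\Pi_M=Q_M-Q_{M_0}$ is nonnegative and has rank $|M|-|M_0|$.

**Lemma 2** *In the setting of lemma 1, suppose that $c_B$ and $c_V$ both equal $c+o_L(\eta_n)$. Here $c$ and $\eta_n$ are nonrandom, $n_c^{-1/2}\le\eta_n\to0$ and $c=O(\eta_n)$. Then $P(\hat M\supseteq M_0)\to1$, and for $M\supseteq M_0$*

$$MCCV(M)-MCCV(M_0)=\operatorname{ave}\Pi_M(\xi_B)-\Pi_M(c)+o_L(\eta_n^2). \tag{6}$$

*In particular, if $c_B$ and $c_V$ are $o_L(n_c^{-1/2})$, then $P(\hat M=M_0)\to1$.*

**Proof of lemma 2** By lemma 1 and (5), both $G_I-\Sigma$ and $T_I$ are $O_L(n_c^{-a})$ for some $a>0$. Let $M\supseteq M_0$. Outside an event of probability $O(n_c^{-r})$ for every $r$, we have $G_B\succeq\Sigma/2$ and the unconstrained minimizer of $L_B$ on $M$ lies in the ball of radius $R$.

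Since $n_c/n_v\to0$, lemma 1 also gives $T_B=\xi_B+c+o_L(\eta_n)$ and $T_V=c+o_L(\eta_n)$. Hence

$$(\hat\theta_M-\theta)_M=\Sigma_M^{-1}(\xi_B+c)_M+o_L(\eta_n).$$

On substituting in (3) the cross terms cancel, and

$$L_V(\hat\theta_M)-L_V(\theta)=Q_M(\xi_B)-Q_M(c)+o_L(\eta_n^2).$$

Averaging proves (6).

If $M\not\supseteq M_0$, then $\min_{j\in M_0}|\theta_j|\le|\hat\theta_M-\theta|\le2R$. By (3), $L_V(\hat\theta_M)-L_V(\theta)$ is then at least a positive constant plus $o_L(1)$. So $M$ loses to $M_0$ with probability tending to one.

For the last claim take $c=0$ and $\eta_n=n_c^{-1/2}$. Since $\sqrt{n_c}\,\xi_B$ converges in law to $N(0,\Omega)$, the variable $n_c\Pi_M(\xi_B)$ has an almost surely positive limit in law when $M\supsetneq M_0$. By (2) its average is bounded away from zero in probability. Thus (6) is positive with probability tending to one. ∎

For the Nadaraya-Watson smoother the leading part of $c$ comes from the boundary. Let $\partial_\perp$ denote the inward normal derivative, and define

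$$\chi(x)=\frac{\int_x^1yK_0(y)\,dy}{\int_{-x}^1K_0(y)\,dy},\qquad J=\int_0^1\chi(x)^2dx\int_{\partial[0,1]^q}(\partial_\perp d)(\partial_\perp g)f\ \in\mathbb R^p.$$

**Theorem 1** *Assume A1-A3 with $s=2$ and $f$ Lipschitz. Use the Nadaraya-Watson smoother with $h\asymp m^{-\lambda}$, where $0<\lambda<1/(q+1)$. In each of the three schemes:*

*(a) If $n_ch^6\to0$, then $P(\hat M=M_0)\to1$.*

*(b) If $n_ch^6\to\infty$ and $\Pi_{\{1,\dots,p\}}(J)>0$, then $P(\hat M\supsetneq M_0)\to1$.*

**Proof of theorem 1** With integrals over the unit cube, put

$$\bar e(z)=\frac{\int K((y-z)/h)\{g(z)-g(y)\}f(y)\,dy}{\int K((y-z)/h)f(y)\,dy},$$

and define $\bar D$ from $d$ in the same way. Both are $O(h)$ everywhere. At distance at least $h$ from the boundary they are $O(h^2)$, by the symmetry of $K$. At distance $xh<h$ from one face and at least $h$ from the others,

$$\bar e(z)=-h\chi(x)\,\partial_\perp g(z)+O(h^2),$$

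and similarly for $\bar D$. The remaining points have volume $O(h^2)$. Therefore

$$\int\bar D\bar ef=h^3J+O(h^4),\qquad\int(|\bar D|^2+\bar e^2)f=O(h^3). \tag{7}$$

Given $Z_t=z$, the difference $e_t-\bar e(z)$ is a ratio with numerator

$$\sum_{i\in A}K((Z_i-z)/h)\{g(z)-g(Z_i)-\bar e(z)\}.$$

The terms with $i\ne t$ are independent, centred and bounded by $Ch$, with variance at most $Ch^{q+2}$. The term $i=t$, if present, is $O(h)$. Outside the exceptional event the denominator is at least $mh^q/C$. Rosenthal's inequality and $(q+1)\lambda<1$ give

$$e_t-\bar e(Z_t)=O_L\big(h(mh^q)^{-1/2}\big)=o_L(h^{3/2}),$$

and the same holds for $D_t-\bar D(Z_t)$.

The averages of $\bar D\bar e$, $|\bar D|^2$ and $\bar e^2$ over the $Z_t$, $t\in I$, differ from their means by $O_L(h^2n_c^{-1/2})$. With $\eta_n=h^3+n_c^{-1/2}$, (7) and the Cauchy-Schwarz inequality now yield

$$c_I=h^3J+o_L(\eta_n).$$

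We apply lemma 2 with order 1. In case (a), $c_I=o_L(n_c^{-1/2})$, and consistency follows. In case (b), formula (6) for the full model equals $-h^6\{\Pi_{\{1,\dots,p\}}(J)+o_L(1)\}$. So with probability tending to one $\hat M$ contains $M_0$ and differs from it. ∎

If some regressor is irrelevant, the condition on $J$ in (b) excludes only a proper subspace. It holds, for instance, when $p=1$, $\theta=0$ and $d(z)=g(z)=z_1+\dots+z_q$.

Under refitting $n_ch^6\asymp n_c^{1-6\lambda}$, whatever the ratio $n_c/n$. For Lipschitz functions, assumptions A5 and A9 of Avramidis (2003) require $1/(2q+2)<\lambda<1/(2q)$. All these exponents fall under (a) if $q\le2$, and all give $n_ch^6\to\infty$ if $q\ge3$.

Under pre-smoothing, (a) holds in every dimension once $n_c=o(n^{6\lambda})$. For $q\ge3$, part (b) shows that in our setting the weaker condition $n_c=o(n)$ is not enough.

## 3 The critical construction size for arbitrary learners

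Boundary bias can be removed, so theorem 1 might seem to describe a defect of one smoother. We now show that a threshold remains for all of them.

A *learner* is a measurable rule that maps a sample $(Z_i,U_i)_{i\le m}$, with real $U_i$, to a function $\hat\mu$ on $[0,1]^q$. It may use random numbers independent of the data. Different learners may be used for $Y$ and for the coordinates of $X$, but each sees only the design and its own response. Let $\pi$ be Lebesgue measure under sample splitting, and the empirical measure of the $m$ training points under pre-smoothing. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$.

We say that a learner has *rate $\kappa$* if

$$\|\hat\mu-\mu\|_\pi\xrightarrow{P}0,\qquad\|\hat\mu-\mu\|_\pi^2=O_p(m^{-\kappa}),\qquad E\int|\hat\mu|^rd\pi=O(1)\ \text{ for every }r. \tag{8}$$

This is required for each fixed i.i.d. model with design as in A2, regression function $\mu\in C^s$, and errors with bounded conditional moments of all orders. No uniformity in $\mu$ is asked for. The minimax rate is $\kappa=2s/(2s+q)$ (Stone 1982), while $\kappa=0$ asks only for consistency and bounded moments.

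**Theorem 2** *Assume A3 and $n_c=m^{\nu+o(1)}$ with $0<\nu\le1$. Let $0\le\kappa\le2s/(2s+q)$ and*

$$\nu^*=\frac{4s(1-\kappa)}q.$$

*(a) If $\nu<\nu^*$, there is a learner, of rate $\kappa$ for both choices of $\pi$, such that $P(\hat M=M_0)\to1$ in each of the three schemes and at every model satisfying A1-A2.*

*(b) If $\nu>\nu^*$, use pre-smoothing or sample splitting with any learners of rate $\kappa$. Then there is a model satisfying A1-A2, with uniform design and Gaussian errors and not depending on $n$, for which*

$$\liminf_{n\to\infty}P(\hat M=M_0)=0.$$

Part (b) rests on the following lemma, whose proof comes after that of the theorem.

**Lemma 3** *Let $Z_i$ be uniform on $[0,1]^q$, $X_i=d(Z_i)+u_i$ and $Y_i=g(Z_i)+\epsilon_i$ for $i\le m$, where $u_i,\epsilon_i$ are standard normal and all $Z_i,u_i,\epsilon_i$ are independent. Let $\hat d$ and $\hat g$ be computed from $(Z_i,X_i)$ and from $(Z_i,Y_i)$ by learners of rate $\kappa\in[0,2s/(2s+q)]$, for either choice of $\pi$. Suppose that $2s(1-\kappa)/q<\vartheta<1$. Then for every sequence $m\to\infty$ there are $d,g\in C^s$ and a subsequence along which*

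$$P\big(|\langle d-\hat d,\,g-\hat g\rangle|>m^{-\vartheta}\big)\to1.$$

**Proof of theorem 2** (a): If $\kappa=0$, replace it by a positive value so small that $\nu<\nu^*$ still holds. Take the piecewise polynomial smoother with $\lambda=(1-\kappa)/q$. By (5), its error at a fixed point or at a design point is, uniformly,

$$O_L\big(h^s+(mh^q)^{-1/2}\big)=O_L(m^{-\kappa/2}),$$

where we used $\kappa\le2s(1-\kappa)/q$. This gives (8). Moreover $c_I=O_L(h^{2s})=O_L(m^{-\nu^*/2})=o_L(n_c^{-1/2})$, so lemma 2 applies.

(b): Choose $\vartheta\in(\nu^*/2,\nu/2)$, and take $d$, $g$ and the subsequence from lemma 3. Let $Y$ and the first regressor be as in that lemma, and let any further regressors be independent standard normal variables. Then $\theta=0$ and $M_0=\emptyset$. It suffices to show that $\{1\}$ beats $\emptyset$, so from now on $\tilde X_t$, $G_I$ and $T_I$ refer to the first regressor alone. Put $c=\langle d-\hat d,g-\hat g\rangle$.

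We claim that there are random variables $\Gamma$ and $T$ such that, for $I=B,V$,

$$G_I=\Gamma+O_L(n_c^{-1/2}),\quad T_I=T+O_L(n_c^{-1/2}),\quad\Gamma\xrightarrow{P}1,\quad T=c+O_p(n_c^{-1/2}), \tag{9}$$

and such that, with probability tending to one, $\Gamma\ge1/2$ for all splits at once.

Under sample splitting take $\Gamma=1+\|d-\hat d\|_\pi^2$ and $T=c$. Given the fitted functions, $G_I$ and $T_I$ are averages of i.i.d. terms with these means. So (9) follows from (8) and the Marcinkiewicz-Zygmund inequality. Here $\Gamma\ge1$ always.

Under pre-smoothing take $\Gamma=n^{-1}\sum_t\tilde X_t^2$ and $T=n^{-1}\sum_t\tilde X_t\tilde Y_t$. These do not depend on the split, and $\Gamma\to1$ in probability by (8). Given the data and the fits, $B$ and $V$ are simple random samples. Convex moments of a sample mean are no larger without replacement than with replacement (Hoeffding 1963, theorem 4), so the first two relations follow as before. Finally,

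$$T-c=\frac1n\sum_t\big\{u_t\epsilon_t+u_t(g-\hat g)(Z_t)+\epsilon_t(d-\hat d)(Z_t)\big\}=O_p(n^{-1/2}),$$

because the $u_t$ are independent of the design and $\hat g$, and the $\epsilon_t$ are independent of the design and $\hat d$. This proves the claim.

The estimate $\hat\beta=\hat\theta_{\{1\}}$ is $T_B/G_B$ truncated to $[-R,R]$, so $\hat\beta T_B\ge G_B\hat\beta^2$. By (3),

$$\Delta:=L_V(\hat\beta)-L_V(0)\le-(2G_B-G_V)\hat\beta^2+2\hat\beta(T_B-T_V).$$

Suppose that $\Gamma\ge1/2$. If $G_B$ and $G_V$ are within $1/10$ of $\Gamma$, then $2G_B-G_V\ge1/5$, and hence

$$\Delta\le-\hat\beta^2/10+10(T_B-T_V)^2.$$

The probability that they are not is $O(n_c^{-r})$ for every $r$, and $\Delta=O_L(1)$. Thus, with probability tending to one,

$$n_c\{MCCV(\{1\})-MCCV(\emptyset)\}\le-\tfrac1{10}\operatorname{ave}(n_c\hat\beta^2)+O_L(1).$$

Since $\sqrt{n_c}\,m^{-\vartheta}\to\infty$, lemma 3 and (9) show that $n_c\hat\beta^2\to\infty$ in probability along the subsequence. By (2) the same is true of its average. Hence the left side is negative with probability tending to one along the subsequence. ∎

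To prove lemma 3 we give $d$ and $g$ correlated components that are too fine for the learners to estimate. As in Robins et al. (2009), the correlation varies while the marginal laws stay fixed. The obstacle is that the other errors of the learners are much larger than these components. We must show that their inner product cannot be arranged to cancel the correlation.

The next lemma does this. Its idea comes from the communication complexity of estimating correlations (Hadar, Liu, Polyanskiy and Shayevitz 2019). An inner product can be approximated from a short message, and a short message cannot reveal a weak correlation.

**Lemma 4** *Let $\mathbf x,\mathbf y$ be centred, jointly Gaussian vectors in $\mathbb R^m$ with nonsingular marginal covariances and all canonical correlations at most $\omega\in(0,1)$. Let $\mathbf y^*$ be a copy of $\mathbf y$ independent of $\mathbf x$. Let $F,F'$ be measurable maps into the unit ball of a separable Hilbert space, and let $\phi:\mathbb R\to[0,1]$ be Lipschitz with constant $L>0$. Then*

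$$\big|E\phi(\langle F(\mathbf x),F'(\mathbf y)\rangle)-E\phi(\langle F(\mathbf x),F'(\mathbf y^*)\rangle)\big|\le2\sqrt{L\omega}.$$

**Proof of lemma 4** By projection and dominated convergence, we may take the Hilbert space to be finite dimensional. After linear changes of variable, $\mathbf x$ and $\mathbf y$ are standard normal and $H=E(\mathbf y\mathbf x^T)$ has norm at most $\omega$. With independent standard normal vectors $N,N_1,N_2$ and a number $\sigma>0$, we realize the pair through

$$\mathbf x'=\omega\mathbf x+\sqrt{1-\omega^2}\,N_1,\qquad\mathbf y=\omega^{-1}H\mathbf x'+(\mathrm{Id}-\omega^{-2}HH^T)^{1/2}N_2,$$

and put $U=F(\mathbf x)+\sigma N$. Let $\mathcal I$ denote mutual information. Comparing the conditional law of $U$ with $N(0,\sigma^2\mathrm{Id})$ gives $\mathcal I(U;\mathbf x)\le1/(2\sigma^2)$.

We use the decay of entropy along the Ornstein-Uhlenbeck semigroup (Bakry, Gentil and Ledoux 2014, theorem 5.2.1 and proposition 5.5.1). It states that, for any law of $\mathbf x$, the Kullback-Leibler divergence of $\mathbf x'$ from the standard normal law is at most $\omega^2$ times that of $\mathbf x$. Applying this conditionally on $U$ gives

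$$\mathcal I(U;\mathbf y)\le\mathcal I(U;\mathbf x')\le\omega^2\,\mathcal I(U;\mathbf x)\le\frac{\omega^2}{2\sigma^2}.$$

By Pinsker's inequality, the laws of $(U,\mathbf y)$ and $(U,\mathbf y^*)$ are within $\omega/(2\sigma)$ in total variation. Replacing $F(\mathbf x)$ by $U$ changes each of the two expectations in the statement by at most $L\sigma$. Their difference is therefore at most $2L\sigma+\omega/(2\sigma)$. Take $\sigma^2=\omega/(4L)$. ∎

**Proof of lemma 3** Choose $s'>s$ and $\varsigma>1-\kappa$ with $2s'\varsigma/q<\vartheta$, and with $\varsigma<1$ if $\kappa>0$.

*A random pair of functions.* Let $\varphi$ be infinitely differentiable and supported in $(0,1)^q$, with $\int\varphi^2=1$. For $l\ge1$ and $j\in\{0,\dots,2^l-1\}^q$, put $\varphi_{lj}(z)=2^{lq/2}\varphi(2^lz-j)$ and $\tau_l=2^{-l(s'+q/2)}$.

Let the $\rho_l$ be independent and uniform on $[0,1]$. Given these, let $(\gamma_{lj},\gamma'_{lj})$ be independent standard bivariate normal pairs with correlation $\rho_l$. Define

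$$d_l=\tau_l\sum_j\gamma_{lj}\varphi_{lj},\qquad g_l=\tau_l\sum_j\gamma'_{lj}\varphi_{lj},\qquad d=\sum_ld_l,\qquad g=\sum_lg_l.$$

The $C^s$ norm of $d_l$ is at most $C2^{-l(s'-s)}\max_j|\gamma_{lj}|$, and the maximum is $O(l)$ almost surely. The same holds for $g_l$, so $d,g\in C^s$ almost surely. Until the last step, probabilities include this randomness.

*The level.* Given $m$, take the $l$ for which $k=2^{lq}$ lies in $[m^\varsigma,2^qm^\varsigma)$. Drop the index $l$ from $\tau,\rho,\gamma,\gamma'$ and $\varphi_{lj}$. Let $\Phi$ be the $m\times k$ matrix with entries $\varphi_j(Z_i)$. Then $\Phi^T\Phi$ is diagonal, with trace at most $Cmk$.

The number of design points in a dyadic cube of level $l$ is at least $x$ with probability at most $(em/(kx))^x$. Since $\varsigma\ne1$, all $k$ counts are at most $C\max(1,m/k)$ with probability tending to one. We may therefore work on the event

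$$\|\Phi\|^2\le\Lambda:=C_0\max(k,m),$$

where $C_0\ge1$ is a constant. Put $v=k\tau^2=k^{-2s'/q}$ and $\omega=\tau^2\Lambda$. Then

$$vm^\vartheta\to\infty,\qquad vm\to\infty,\qquad\omega\to0,\qquad v/\omega\asymp\min(1,m^{\varsigma-1}). \tag{10}$$

For the third relation, note that $\omega=C_0v$ if $\kappa=0$. If $\kappa>0$, then $\omega\asymp m^{1-\varsigma-2s'\varsigma/q}$, and $1-\varsigma<\kappa\le2s(1-\kappa)/q<2s'\varsigma/q$.

*Reduction to two Gaussian vectors.* Let $\mathcal F$ be generated by the design, the random numbers of the learners, and all levels other than $l$. It is independent of $\rho$. Put

$$\mathbf x=\tau\Phi\gamma+\mathbf u,\qquad\mathbf y=\tau\Phi\gamma'+\boldsymbol\epsilon.$$

Given $\mathcal F$ and $\rho$, these vectors are centred and jointly Gaussian. Each has covariance $\mathrm{Id}+\tau^2\Phi\Phi^T$, which is free of $\rho$. Their cross covariance is $\rho\tau^2\Phi\Phi^T$, so the canonical correlations are at most $\omega$.

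Given $\mathcal F$, the function $\hat d-(d-d_l)$ depends on $\mathbf x$ alone, and $\hat g-(g-g_l)$ on $\mathbf y$ alone. By (8), (10) and dominated convergence over $(d,g)$, both $\|\hat d-d\|_\pi^2$ and $\|\hat g-g\|_\pi^2$ are $o_p(v/\omega)$. So are $\|d_l\|_\pi^2$ and $\|g_l\|_\pi^2$, whose mean is $v$. Hence there is a nonrandom positive sequence $\delta\to0$ such that, with probability tending to one, $\hat d-(d-d_l)$ and $\hat g-(g-g_l)$ have squared norms at most $\delta v/\omega$.

Let $F(\mathbf x)$ and $F'(\mathbf y)$ be these two functions, each replaced by zero when it violates its own bound. With probability tending to one,

$$c:=\langle d-\hat d,g-\hat g\rangle=\langle d_l,g_l\rangle-\langle F,g_l\rangle-\langle d_l,F'\rangle+\langle F,F'\rangle. \tag{11}$$

*The first three terms.* Let $S$ be the Gram matrix of the $\varphi_j$ in $L^2(\pi)$, which is either $\mathrm{Id}$ or $\Phi^T\Phi/m$. In both cases $S$ is diagonal, $\|S\|\le\Lambda/m$ and $\operatorname{tr}S\le Ck$. Also $\operatorname{tr}S/k\to1$ in probability, since in the second case it is an average of $m$ bounded i.i.d. terms with mean one.

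Given $\mathcal F$ and $\rho$, the variable $\langle d_l,g_l\rangle=\tau^2\gamma^TS\gamma'$ has mean $\rho\tau^2\operatorname{tr}S$. Its variance is at most

$$2\tau^4\|S\|\operatorname{tr}S\le\frac{Cv^2\Lambda}{km}=o(v^2).$$

Thus $\langle d_l,g_l\rangle=v(\rho+o_p(1))$.

Next, $\langle F,g_l\rangle=\tau a^T\gamma'$, where $a_j=\langle F,\varphi_j\rangle$ and $|a|^2\le\|S\|\,\delta v/\omega$. Given $\mathcal F$, $\rho$ and $\mathbf x$, the vector $a$ is fixed, and $\gamma'$ is Gaussian with covariance at most $\mathrm{Id}$ and mean

$$\bar\gamma=\rho\tau\Phi^T(\mathrm{Id}+\tau^2\Phi\Phi^T)^{-1}\mathbf x.$$

We have $E(|\bar\gamma|^2\,|\,\mathcal F,\rho)\le\tau^2\operatorname{tr}(\Phi^T\Phi)\le Cvm$. Using $\omega=\tau^2\Lambda$ and $vm\to\infty$, we get

$$E(\langle F,g_l\rangle^2\,|\,\mathcal F,\rho)\le\tau^2\,\frac\Lambda m\,\frac{\delta v}\omega\,(Cvm+1)\le C\delta v^2.$$

The third term of (11) is symmetric to this one. Therefore

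$$c/v=\rho+\zeta+o_p(1),\qquad\zeta=\langle F(\mathbf x),F'(\mathbf y)\rangle/v. \tag{12}$$

*The last term cannot cancel $\rho$.* Fix $\varepsilon>0$. Let $\phi$ equal 1 on $[-2\varepsilon,2\varepsilon]$, vanish outside $[-3\varepsilon,3\varepsilon]$, and be linear in between. Define $\zeta^*$ like $\zeta$, with $\mathbf y$ replaced by a conditionally independent copy.

Apply lemma 4, given $\mathcal F$ and $\rho$, to $F$ and $F'$ divided by $(\delta v/\omega)^{1/2}$ and to the function $x\mapsto\phi(\rho+\delta x/\omega)$. This function has Lipschitz constant $\delta/(\varepsilon\omega)$, so

$$E\{\phi(\rho+\zeta)\,|\,\mathcal F,\rho\}\le E\{\phi(\rho+\zeta^*)\,|\,\mathcal F,\rho\}+2\sqrt{\delta/\varepsilon}.$$

The conditional law of $\zeta^*$ involves only the marginal laws of $\mathbf x$ and $\mathbf y$, so it does not depend on $\rho$. Integrating over the uniform variable $\rho$ therefore bounds the first term on the right by $\int\phi\le6\varepsilon$. With (12), this gives

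$$\limsup_{m\to\infty}P(|c|\le\varepsilon v)\le6\varepsilon.$$

Since $m^{-\vartheta}=o(v)$ and $\varepsilon$ is arbitrary, $P(|c|\le m^{-\vartheta})\to0$.

*A fixed pair.* The conditional probability $P(|c|\le m^{-\vartheta}\,|\,d,g)$ thus tends to zero in mean. It tends to zero almost surely along a subsequence of the given sequence. Any pair $d,g\in C^s$ outside the exceptional null set has the required property. ∎

The case $\nu=1$ of theorem 2 includes the usual way of refitting a general learner inside a split: half of the training data go to the learners and half to least squares. At the minimax rate $\nu^*=4s/(2s+q)$. So some rate optimal learner gives consistent selection if $q<2s$, and none does if $q>2s$. For $2s<q<4s$, consistency is attainable only at a loss of accuracy: it is possible with $\kappa<1-q/(4s)$ and impossible with $\kappa>1-q/(4s)$. For $q>4s$, every learner satisfying (8) fails. By contrast, pre-smoothing with rate optimal piecewise polynomials is consistent in every dimension under A3, once $n_c\le n^\nu$ for some $\nu<4s/(2s+q)$.

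The proof also has a consequence for estimation. Take $p=1$, $m=n_c$ and $q>2s$. For any two separately trained learners satisfying (8) at the minimax rate, there is a fixed model at which the sample-split partialling out estimator has $\sqrt{n_c}\,|\hat\beta-\theta|\to\infty$ in probability along a subsequence. Thus no nonlinear learner of this kind removes the need to undersmooth.

We have not treated the boundary case $\nu=\nu^*$, or learners that see $X$ and $Y$ together. Part (b) of theorem 2 also makes no claim for the scheme $A=B$. There an arbitrary learner could interpolate most of its training points, and so shrink the least squares sample by itself.
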